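\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathsf{Sph}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\innr}[1]{\langle #1 \rangle}

\begin{document}

\title{From Restricted Isometry to List Decoding\\ in One Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Cheraghchi showed that the columns of a sign matrix satisfying RIP-2
  of order $L$ with constant $\alpha$ form a binary code that is list
  decodable at radius $1/2-\eps$, with lists of size $O(1/\eps^2)$,
  for all $\eps$ above a threshold of order $\sqrt{\alpha/L}$. We
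  prove this in a few lines, over the whole range of $\eps$, by
  evaluating the RIP on a single random vector. The proof uses no
  intermediate property of codes or matrices, and it finds the exact
  threshold. We also revisit the companion results on $L$-wise
  distance. Its equivalence with flat RIP has a short proof, but the
  further passage to RIP-2 turns out to cost a factor of order
  $\sqrt{L}$ rather than $\log L$.
\end{abstract}

\section{Introduction}

An $n \times N$ matrix with entries $\pm 1/\sqrt{n}$ can be read in
two ways. As a measurement matrix for compressed sensing, it is good
if it preserves the length of every $L$-sparse vector up to a factor
$1 \pm \alpha$. This is the \emph{Restricted Isometry Property}
(RIP). As a table of $N$ binary codewords, it is good if every large
Hamming ball contains few of them. This is \emph{list decodability}.

The new results of Cheraghchi \cite{Che11} culminate in a reduction
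between the two \cite[Lemma~30]{Che11}: under the RIP, a ball of
relative radius $1/2-\eps$ contains $O(1/\eps^2)$ codewords whenever
$\eps \geq \eps_0$, where $\eps_0 = O(\sqrt{\alpha/L})$. His proof has
four stages. The RIP implies a ``flat'' RIP, and flat RIP bounds the
average distance of any $L$ codewords. A monotonicity property carries
this bound to larger sets. Finally, the geometric proof of the Johnson
bound is adapted to average distances.

Two shorter arguments are known for constant $\alpha$. Cheraghchi,
Guruswami and Velingker \cite[Theorem~11]{CGV13} avoid flat RIP.
Wootters \cite[Section~3.1]{Woo13} avoids the Johnson bound as well,
by applying the RIP and the Cauchy--Schwarz inequality to the
indicator vector of the list. Hers is the simplest proof we know of,
but the indicator has to be $L$-sparse, which confines it to $\eps >
(1+\alpha)/(2\sqrt{L})$. It therefore misses the factor
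$\sqrt{\alpha}$ in $\eps_0$, that is, the range in which lists can be
longer than $L$. One can recover this range by first proving that the
RIP extends to higher orders with a larger constant
(\cite[Corollary~3.4]{NT09} or \cite[Theorem~1]{KZ14}), and then
choosing a suitable order and a sublist of that size.

In this work we show that none of these intermediate steps is needed.
We draw $L$ codewords from the list \emph{with replacement}. The
vector of multiplicities is $L$-sparse whatever the size of the list,
so the RIP applies as given, and one identity computes the expectation
of both of its sides. The resulting inequality is the list-decoding
bound.

The ingredients are not new. The use of Cauchy--Schwarz is as in
\cite{Woo13}. Sparsifying a vector by sampling is Maurey's empirical
method \cite{Pis81}. Oliveira \cite[Lemma~5.1]{Oli13} applied that
method to quadratic forms, and our inequality \eqref{eqn:mean} is a
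special case of his transfer principle (see also
\cite[Theorem~5.1]{GM14}). Our contribution is the observation that
this sampling, which for unit columns is a one-line computation,
carries out the entire reduction and gives the optimal threshold. No
proof below relies on a cited result.

We fix notation in Section~\ref{sec:notation} and recall the two
definitions in Section~\ref{sec:defs}. Section~\ref{sec:main} proves
the reduction and shows that it is sharp. Section~\ref{sec:avg}, on
which the reduction does not depend, treats the results of
\cite{Che11} on $L$-wise distance and corrects one of them.
Section~\ref{sec:conclusion} closes with an open question.

\subsection{Notation} \label{sec:notation}

We write $[N] := \{1,\ldots,N\}$, and $\|\cdot\|$ for the Euclidean
norm. The $i$th standard basis vector is $e_i$, the indicator vector
of a set $S$ is $\one_S$, and the $i$th column of a matrix $M$ is
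$M_i$. A vector is $L$-sparse if at most $L$ of its entries are
non-zero. Hamming distance is denoted by $\Delta$. The ball of radius
$\rho$ around $y \in \Z_2^n$ consists of all $c$ with $\Delta(c,y)
\leq \rho n$.

\section{Restricted Isometries and Codes} \label{sec:defs}

We follow the conventions of \cite{Che11}.

\begin{defn} \label{def:RIP}
  An $n \times N$ matrix $M$ satisfies \emph{RIP-2} of order $L$ with
  constant $\alpha > 0$ if every $L$-sparse $x \in \mathbb{C}^N$ obeys
  \[
  (1-\alpha)\|x\| \leq \|Mx\| \leq (1+\alpha)\|x\|.
  \]
\end{defn}

\begin{defn}
  A code $\C \subseteq \Z_2^n$ is \emph{$(\ell,\rho)$-list decodable}
  if every ball of radius $\rho$ contains fewer than $\ell$ codewords.
\end{defn}

Codes and matrices are related by the following embedding.

\begin{defn}
  The \emph{spherical embedding} $\Sph(c)$ of $c \in \Z_2^n$ is the
  unit vector with entries $(-1)^{c(j)}/\sqrt{n}$, $j \in [n]$. For a
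  code $\C = \{c_1,\ldots,c_N\}$, the matrix $\Sph(\C)$ has columns
  $\Sph(c_1),\ldots,\Sph(c_N)$.
\end{defn}

Counting agreements and disagreements gives
\begin{equation} \label{eqn:ip}
  \innr{\Sph(c),\Sph(y)} = 1 - 2\Delta(c,y)/n.
\end{equation}

\section{From RIP to List Decoding} \label{sec:main}

The only tool we need is the following identity. If $v_1,\ldots,v_L$
are independent random real unit vectors with common mean $\bar v$,
then
\begin{equation} \label{eqn:sum}
  \E\|v_1+\cdots+v_L\|^2 = L + L(L-1)\|\bar v\|^2,
\end{equation}
since $\E\innr{v_s,v_t}$ equals $1$ for $s=t$ and $\|\bar v\|^2$
otherwise. With it we prove \cite[Lemma~30]{Che11}, with explicit
constants.

\begin{thm} \label{thm:main}
  Let $\C \subseteq \Z_2^n$ and suppose that $M := \Sph(\C)$ satisfies
  RIP-2 of order $L \geq 2$ with constant $\alpha$. Put $\delta :=
  (1+\alpha)^2-1$. If $\eps > 0$ and a ball of radius $1/2-\eps$
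  contains $m \geq 1$ codewords, then
  \begin{equation} \label{eqn:main}
    4\eps^2 \leq \frac{\delta}{L-1} + \frac{1+\delta}{m}.
  \end{equation}
  In particular, if $\alpha \leq 1$, then $\C$ is $(2/\eps^2+1,\,
  1/2-\eps)$-list decodable for every $\eps \geq \eps_0 :=
  \sqrt{3\alpha/L}$.
\end{thm}

\begin{proof}
  Let $y$ be the center of the ball, let $S$ index the $m$ codewords
  in it, and put $u := \frac1m \sum_{i \in S} M_i$. By Cauchy--Schwarz
  and \eqref{eqn:ip},
  \begin{equation} \label{eqn:CS}
    \|u\| \geq \innr{u,\Sph(y)} \geq 2\eps.
  \end{equation}
  Draw $i_1,\ldots,i_L$ independently and uniformly from $S$. The
  vector $x := e_{i_1}+\cdots+e_{i_L}$ is $L$-sparse, so $\|Mx\|^2
  \leq (1+\delta)\|x\|^2$. Take expectations using \eqref{eqn:sum}.
  The summands of $Mx$ have mean $u$ and those of $x$ have mean
  $\one_S/m$, whence
  \begin{equation} \label{eqn:mean}
    L + L(L-1)\|u\|^2 \leq (1+\delta)\big(L + L(L-1)/m\big).
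  \end{equation}
  Subtracting $L$, dividing by $L(L-1)$ and using \eqref{eqn:CS} gives
  \eqref{eqn:main}.

  If $\alpha \leq 1$ and $\eps \geq \eps_0$, then $\delta \leq 3\alpha
  \leq 3$ and $\delta/(L-1) \leq 6\alpha/L \leq 2\eps^2$. So
  \eqref{eqn:main} gives $2\eps^2 \leq 4/m$.
\end{proof}

The proof uses only the upper bound in Definition~\ref{def:RIP}, and
only the \emph{average} distance of the list from $y$. It also applies
verbatim to $q$-ary codes under the normalized simplex encoding of
\cite{CGV13}, for which the right side of \eqref{eqn:ip} becomes
$1-\frac{q}{q-1}\Delta(c,y)/n$. There it proves \eqref{eqn:main} for
balls of radius $(1-1/q)(1-2\eps)$.

By \eqref{eqn:main}, the list size is bounded independently of $n$ and
$N$ as soon as $4\eps^2 > \delta/(L-1)$. The standard example of
independent biased bits shows that this threshold is exact.

\begin{prop} \label{prop:sharp}
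  Let $L \geq 4$, $\alpha > 0$ and $\delta := (1+\alpha)^2-1$. Let
  $\eps \in (0,1/2)$ be rational with $4\eps^2 \leq \delta/(L-1)$. For
  every $N$, there is a binary code $\C$ of size $N$, contained in a
  ball of radius $1/2-\eps$, such that $\Sph(\C)$ satisfies RIP-2 of
  order $L$ with constant $\alpha$.
\end{prop}

\begin{proof}
  Since $\eps$ is rational, there is a binary matrix whose uniformly
  random row consists of $N$ independent bits, each equal to $1$ with
  probability $1/2-\eps$. Let $\C$ be its set of columns and $M :=
  \Sph(\C)$. Each column has relative weight $1/2-\eps$, and the
  embeddings of any two have inner product $\mu := 4\eps^2 < 1$. Hence
  the columns are distinct, and
  \[
  \|Mx\|^2 = (1-\mu)\|x\|^2 + \mu \Big|\sum_i x_i\Big|^2.
  \]
  For an $L$-sparse unit vector $x$, this lies between $1-\mu$ and
  $1+(L-1)\mu \leq (1+\alpha)^2$. The lower bound in
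  Definition~\ref{def:RIP} is vacuous if $\alpha \geq 1$. Otherwise
  $\mu \leq \delta/3 \leq \alpha$, so $1-\mu \geq (1-\alpha)^2$.
\end{proof}

The example also shows that a threshold $O(\sqrt{\alpha/L})$ requires
$\alpha$ to be bounded, as is implicit in \cite{Che11}. Any constant
bound may replace $\alpha \leq 1$ in Theorem~\ref{thm:main} at the
cost of other constants.

\section{Average Distance and RIP} \label{sec:avg}

Although the reduction no longer passes through $L$-wise distance,
that notion is of interest in itself. Throughout this section, $\C =
\{c_1,\ldots,c_N\} \subseteq \Z_2^n$ and $M := \Sph(\C)$. The next two
definitions are from \cite{Che11}.

\begin{defn}
  For $S \subseteq [N]$ with $|S| \geq 2$, let $\dist(S)$ be the
  average of $\Delta(c_i,c_j)/n$ over distinct $i,j \in S$. The
  \emph{$L$-wise distance} of $\C$ is the minimum of $\dist(S)$ over
  $|S|=L$. The code is \emph{$L$-wise $\eps$-biased} if
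  $|\dist(S)-1/2| \leq \eps$ whenever $|S|=L$.
\end{defn}

\begin{defn} \label{def:flat}
  The matrix $M$ satisfies \emph{flat RIP} of order $L$ with constant
  $\alpha$ if $|\innr{M\one_A,M\one_B}| \leq \alpha k$ for all
  disjoint $A,B \subseteq [N]$ of the same size $k \leq L$.
\end{defn}

Put $Q(x) := \|Mx\|^2-\|x\|^2$. For real $x$ we have $Q(x) = \sum_{i
  \neq j} x_i x_j \innr{M_i,M_j}$, so by \eqref{eqn:ip} every set $S$
of size $s \geq 2$ satisfies
\begin{equation} \label{eqn:Q}
  Q(\one_S) = s(s-1)\big(1-2\,\dist(S)\big).
\end{equation}

We first record the Johnson bound for average distance
\cite[Lemma~29]{Che11}. Its derivation from Cauchy--Schwarz is known
(cf.\ \cite{Woo13} and \cite[Appendix~A]{RW14}).

\begin{lem}
  If the $L$-wise distance of $\C$ is at least $1/2-\eps^2$, then a
  ball of radius $1/2-\eps$ contains at most $\max\{L, 1/(2\eps^2)\}$
  codewords.
\end{lem}

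\begin{proof}
  Let $S$, $m$ and $u$ be as in the proof of Theorem~\ref{thm:main},
  and assume $m \geq L$. Averaging over the $L$-subsets of $S$ gives
  $\dist(S) \geq 1/2-\eps^2$. By \eqref{eqn:CS} and \eqref{eqn:Q},
  $4\eps^2 \leq \|u\|^2 = (m+Q(\one_S))/m^2 \leq 1/m+2\eps^2$.
\end{proof}

Next comes the equivalence of small bias and flat RIP \cite[Lemmas~23
and~24]{Che11}. The first part is proved as in \cite{Che11}. In the
second, phrasing his double counting as an expectation removes the
binomial coefficients and covers both parities at once.

\begin{lem} \label{lem:flat}
  \begin{enumerate}
  \item If $\C$ is $s$-wise $(\alpha/s)$-biased for all $2 \leq s \leq
    2L$, then $M$ satisfies flat RIP of order $L$ with constant
    $4\alpha$.
  \item If $M$ satisfies flat RIP of order $L$ with constant $\alpha$,
    then $\C$ is $s$-wise $\frac{3\alpha}{2s}$-biased for all $2 \leq
    s \leq 2L$.
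  \end{enumerate}
\end{lem}

\begin{proof}
  For the first part, \eqref{eqn:Q} gives $|Q(\one_S)| \leq
  2\alpha|S|$ whenever $|S| \leq 2L$. So for disjoint $A,B$ of size $k
  \leq L$,
  \[
  2|\innr{M\one_A,M\one_B}| = |Q(\one_{A \cup B})-Q(\one_A)-Q(\one_B)|
  \]
  is at most $8\alpha k$.

  For the second, let $|S|=s$ and $k := \lfloor s/2 \rfloor \geq s/3$.
  Choose a uniformly random pair of disjoint $k$-subsets $A,B$ of $S$.
  Then $\E\innr{M\one_A,M\one_B} = k^2(1-2\,\dist(S))$, and hence
  $|\dist(S)-1/2| \leq \alpha/(2k) \leq 3\alpha/(2s)$.
\end{proof}

It remains to pass from these properties back to RIP-2. Bourgain et
al.\ \cite{BDFKK11} do so with a logarithmic loss, starting from a
flat RIP that also tests sets of \emph{unequal} sizes. In
\cite[Lemma~21]{Che11} their conclusion is asserted under
Definition~\ref{def:flat}: for $L \geq 2^{10}$, flat RIP of order $L$
with constant $\alpha$ is said to imply RIP-2 of order $2L$ with
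constant $44\alpha\log L$. This version is false. The following
example realizes, with sign vectors, the familiar fact that a star has
small average degree and a large eigenvalue.

\begin{prop} \label{prop:star}
  Let $n = 4^r$ with $r \geq 1$, and $\alpha := 1/\sqrt{n}$. There is
  a code $\C \subseteq \Z_2^n$ of size $n+1$ that is $s$-wise
  $(\alpha/s)$-biased for all $s \geq 2$, and such that $M$ satisfies
  flat RIP of every order with constant $\alpha$, but has linearly
  dependent columns.
\end{prop}

\begin{proof}
  Let $J$ be the $4 \times 4$ all-ones matrix and $H :=
  (J-2I)^{\otimes r}$. This is a $\pm 1$ matrix with orthogonal
  columns, and all its row and column sums equal $\sqrt{n}$. Let
  $M_1,\ldots,M_n$ be the columns of $H/\sqrt{n}$, and let $M_{n+1}$
  have all entries $1/\sqrt{n}$. Then
  \[
  M_1+\cdots+M_n = \sqrt{n}\, M_{n+1}.
  \]
  The inner product of two distinct columns is $\alpha$ if one of them
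  is $M_{n+1}$, and $0$ otherwise. Thus $\innr{M\one_A,M\one_B} \in
  \{0,\alpha k\}$ for disjoint $k$-sets $A,B$. Likewise $Q(\one_S) \in
  \{0, 2\alpha(s-1)\}$ for $|S|=s$, and the bound on the bias follows
  from \eqref{eqn:Q}.
\end{proof}

For $L=n$ large we have $44\alpha\log L<1$, while no RIP-2 of order
$2L$ with constant below $1$ can hold. Neither the result of
\cite{BDFKK11} nor the reduction \cite[Lemma~30]{Che11} is affected.
The example shows that a loss of order $\sqrt{L}$ is unavoidable, and
this is the right order.

\begin{prop} \label{prop:sqrt}
  If $\C$ is $s$-wise $(\alpha/s)$-biased for all $2 \leq s \leq L$,
  then $M$ satisfies RIP-2 of order $L$ with constant
  $6\alpha\sqrt{L}$.
\end{prop}

\begin{proof}
  Given an $L$-sparse $z \in [0,1]^N$, form a random set $T$ by
  including each $i$ independently with probability $z_i$. Since $Q$
  has no square terms, $Q(z) = \E\, Q(\one_T)$, and \eqref{eqn:Q}
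  gives $|Q(z)| \leq 2\alpha\,\E|T| = 2\alpha\|z\|_1$.

  Now let $x$ be a real $L$-sparse unit vector, with positive and
  negative parts $x^+$ and $x^-$. By the parallelogram law,
  \[
  Q(x) = 2Q(x^+)+2Q(x^-)-Q(x^+ + x^-),
  \]
  so $|Q(x)| \leq 6\alpha\|x\|_1 \leq 6\alpha\sqrt{L}$. As $M$ is
  real, $Q(x) = Q(\mathrm{Re}\,x)+Q(\mathrm{Im}\,x)$, and by
  homogeneity the bound $6\alpha\sqrt{L}$ extends to complex
  $L$-sparse unit vectors. Finally, $\big|\|Mx\|-1\big| \leq
  \big|\|Mx\|^2-1\big| = |Q(x)|$.
\end{proof}

A similar square-root factor appears in \cite[Lemma~3]{KM26}, for
graphs all of whose subgraphs are sparse.

\section{Conclusion} \label{sec:conclusion}

The reduction from RIP-2 matrices to list-decodable codes amounts to
one second-moment identity, applied to a random sparse vector and to
its image. This view handles short and long lists together and locates
the exact radius up to which the RIP bounds the list size. In the
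other direction, Proposition~\ref{prop:star} shows that $L$-wise bias
is polynomially weaker than RIP-2, so a reduction from list decoding
back to RIP-2 with logarithmic loss cannot rest on that notion alone.
The code in that example is not linear, and it would be interesting to
know whether the factor $\sqrt{L}$ in Proposition~\ref{prop:sqrt} can
be reduced for linear codes.

\end{document}
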